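# Momentum as a Backlog: A Short Convergence Proof for APMSqueeze

Claude

*Autonomous unpublished manuscript*

## Abstract

APMSqueeze, later developed into 1-bit Adam, runs momentum SGD with a frozen Adam preconditioner and two passes of error-compensated compression. The existing proof of its convergence theorem changes coordinates, unrolls the momentum, and bounds the result with a lemma on geometric convolutions. We give a proof that uses none of these steps. The gradients that have been computed but not yet applied form a *backlog*, which satisfies a one-step recursion and is bounded by the triangle inequality. The usual descent estimate for SGD then finishes the argument. We obtain the full inequality of Tang et al. (2020), with smaller constants, under the hypotheses that their proof uses.

## 1 Introduction

Error compensation lets distributed SGD send heavily compressed messages without losing its asymptotic rate. Tang et al. (2020) brought this technique to Adam. Their algorithm, APMSqueeze, freezes Adam's preconditioner after a warm-up and compresses the momentum from then on. Their main theorem bounds its gradient norms on smooth nonconvex objectives and yields a linear speedup in the number of workers.

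Most of the work in that proof goes into the distance between the true iterates and a virtual SGD sequence. This distance is expressed through the momentum and the compression error, and the momentum is then expanded over its whole history. That leads to a question: *can the distance be bounded without estimating the momentum at all?*

It can. Let $g_t$ be the averaged stochastic gradient, $m_t$ the momentum actually applied, and $\delta_t$ the total compression error. The backlog $e_t=\sum_{s<t}(g_s-m_s)$ satisfies

$$e_{t+1}=\beta(e_t+g_t)+\delta_t .$$

Taking the norm of the entire trajectory on both sides gives the required bound.

**(Contributions)**

- We give a short, self-contained proof of Theorem 1 of Tang et al. (2020). It needs no change of variables, unrolled recursion, exchange of sums, or tuned Lyapunov function.
- The same proof lowers the constant of the compression term from $6$ to $2$ and gains a factor $\beta^2$ in two other terms.
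- The printed theorem differs from the setting of its proof in four conventions. We state these explicitly and show by examples that the inequality fails if any one is dropped.

**Problem Setting.** There are $n$ workers, and worker $i$ samples from a distribution $\mathcal D_i$. Together they solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F(x;\zeta),$$

where $f^*=\inf f$ is finite. Samples are independent across workers and independent of the past, and $\mathbb E_{\zeta\sim\mathcal D_i}\nabla F(x;\zeta)=\nabla f_i(x)$.

**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm.
- $C_\omega$ is a compression operator, possibly random and possibly biased.
- $v\in\mathbb R^d$ is the positive vector by which the update is divided, $v_{\min}$ is its least entry, and $V=\operatorname{diag}(v)^{-1}$.
- $\langle p,q\rangle_V=p^\top Vq$ and $\|z\|_V^2=\langle z,z\rangle_V$. Comparing coordinates gives

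$$\|z\|_V^2\le \frac{\|z\|^2}{v_{\min}},\qquad \|Vz\|^2\le\frac{\|z\|_V^2}{v_{\min}}.\tag{1}$$

## 2 Related Work

**Error-Compensated Compression:** The technique is due to Seide et al. (2014). Its analysis through virtual iterates (Stich et al., 2018; Karimireddy et al., 2019) builds on Mania et al. (2017). Tang et al. (2019) treat two compression passes, and Zheng et al. (2019) treat two passes with momentum.

The work closest to ours in method is Stich and Karimireddy (2019). Up to scaling, our backlog is the error sequence of their general framework, and our descent step is the standard one from this line of work. The difference lies in bounding that sequence. The usual route squares a recursion, applies Young's inequality with a tuned parameter, and sums a geometric series. We instead take one norm over all times, as in the small-gain arguments of control theory (Zames, 1966).

**Momentum:** The virtual sequence for the heavy-ball method appears in Ghadimi et al. (2015). Liu et al. (2020) and Defazio (2020) use it inside Lyapunov functions with several terms. Without compression, the backlog recursion is equivalent to the known averaging form of momentum (Defazio, 2020; Sebbouh et al., 2021). Peng et al. (2024) use a momentum buffer to hold untransmitted updates, which is a related idea on the algorithmic side.

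**Compressed Momentum and Adam:** The theorem studied here is due to Tang et al. (2020). It reappears with the same argument in Tang et al. (2021a), and we know of no other proof of this inequality. Lu et al. (2022) analyze an extension with local steps, assuming bounded gradients. Tang et al. (2021b) analyze related moving-average methods by expanding the error history, and also find a factor $(1-\beta)^{-2}$ for one-step compensation. Moayedikia (2026) bounds the error buffer of a single-machine variant with projection compressors, and derives rates under bounded gradients.

## 3 APMSqueeze Algorithm

We recall the two ingredients of the algorithm of Tang et al. (2020), and then the iteration.

### 3.1 Error Compensated Compression

A sender with input $z$ and stored error $\delta$ transmits $C_\omega[z+\delta]$ and stores $z+\delta-C_\omega[z+\delta]$. Thus, for every compressor,

$$\text{output}=\text{input}+\text{old error}-\text{new error}.\tag{2}$$

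### 3.2 Adam Warm-up

The algorithm first runs Adam (Kingma and Ba, 2015) for $T_w$ steps and freezes its second-moment estimate $v_{T_w}$. The divisor is then $v=\sqrt{v_{T_w}}$. We condition on the warm-up, so the starting point $x_0$ and the divisor $v$ are fixed but otherwise arbitrary.

### 3.3 APMSqueeze

Fix $\gamma>0$ and $\beta\in[0,1)$. The momentum $m_{-1}$ and all stored errors start at zero. Round $t=0,\dots,T-1$ has three steps.

1. **Workers.** Worker $i$ computes $g_t^{(i)}=\nabla F(x_t;\zeta_t^{(i)})$. It sends $\beta m_{t-1}+(1-\beta)g_t^{(i)}$ with error compensation, and its new error is $\delta_t^{(i)}$.
2. **Server.** The server broadcasts the average of these messages with error compensation. Its output is $m_t$, and its new error is $\bar\delta_t$.
3. **Model.** Every worker sets $x_{t+1}=x_t-\gamma Vm_t$.

The original implementation splits vectors into chunks, with one worker acting as server for each chunk. This is the case where $C_\omega$ acts chunk by chunk. We write

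$$g_t=\frac1n\sum_{i=1}^n g_t^{(i)},\qquad \delta_t=\bar\delta_t+\frac1n\sum_{i=1}^n\delta_t^{(i)} .$$

## 4 Theoretical Analysis

We state the hypotheses and results here. Complete proofs are in the Supplementary.

**Assumption 1.**

1. **Lipschitzian gradient:** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
2. **Bounded variance:** $\mathbb E_{\zeta\sim\mathcal D_i}\|\nabla F(x;\zeta)-\nabla f(x)\|_V^2\le\sigma^2$ for all $x,i$.
3. **Bounded compression error:** $\mathbb E\|\delta_t\|^2\le\epsilon^2$ for all $t$.

**Theorem 1.** *Under Assumption 1, for all $\gamma>0$, $\beta\in[0,1)$ and $T\ge1$,*

$$\begin{aligned}
&\left(1-\frac{\gamma L}{v_{\min}}-\frac{2\beta^2\gamma^2L^2}{(1-\beta)^2v_{\min}^2}\right)\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|_V^2\\
&\quad\le\frac{2(f(x_0)-f^*)}{\gamma}+\frac{2\gamma^2L^2\epsilon^2T}{(1-\beta)^2v_{\min}^3}+\frac{L\gamma\sigma^2T}{nv_{\min}}+\frac{2\beta^2\gamma^2L^2\sigma^2T}{n(1-\beta)^2v_{\min}^2}.
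\end{aligned}\tag{3}$$

Replacing both factors $\beta^2$ by $1$, and the $2$ in the $\epsilon^2$ term by $6$, weakens (3) to exactly the inequality of Tang et al. (2020, Theorem 1).

**Conventions.** Where their statement and their proof differ, we follow the proof. Section 5 shows that each of the following choices is needed.

- **(a) The norm and the update use the same $V$.** Their supplement analyzes $x_{t+1}=x_t-\gamma Vm_t$ in the $V$-norm, as we do. Their statement writes $v_{T_w}$ for the divisor, whereas their pseudocode divides by $\sqrt{v_{T_w}}$. Theorem 1 holds for any positive divisor.
- **(b) The variance is measured in the $V$-norm.** Their proof does this when it keeps the same $\sigma$ after rescaling the objective. If $\sigma^2$ bounds the Euclidean variance instead, (1) shows that (3) holds with $\sigma^2/v_{\min}$ in place of $\sigma^2$. In particular, it holds unchanged when $v_{\min}\ge1$.
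- **(c) The error bound is on the second moment.** This is the hypothesis of their Lemma 2. Their printed assumption bounds, for each worker and for the server, the sum over chunks of the $\omega$-expected error norms by $\epsilon/2$. For deterministic compressors, including the 1-bit and top-$k$ compressors they use, this gives $\|\delta_t\|\le\epsilon$ and so implies our assumption.
- **(d) Time starts after the warm-up, with zero momentum.** Their expansion of $m_t$ assumes this. A remark after our proof also covers momentum inherited from the warm-up.

The step size from the proof of their Corollary 1 gives the same rate as theirs.

**Corollary 1.** *Under Assumption 1, the choice*

$$\gamma=\frac{1-\beta}{4L/v_{\min}+\sigma\sqrt{T/n}+\epsilon^{2/3}T^{1/3}}$$

*gives*

$$\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla f(x_t)\|_V^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T,$$

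*with a hidden constant depending only on $f(x_0)-f^*$, $\beta$, $L$ and $v_{\min}$.*

The argument compares with the original one as follows.

- **(Fewer steps)** One triangle inequality replaces the expansion of $m_t$, the convolution lemma, and the estimate of $\sum_t\|m_t\|^2$. The two inequalities in (1) replace the passage to a rescaled objective.
- **(Dependence on $\beta$)** The original estimate of $\sum_t\|m_t\|^2$ contains $\epsilon^2(1-\beta)^{-2}$ and is then multiplied by another $(1-\beta)^{-2}$. As written, it therefore yields a fourth power. Bounding the backlog directly gives the stated second power.
- **(Dependence on $T$)** The original proof counts $T+1$ noise terms as $T$. We obtain exactly $T$ by making the last virtual step noiseless.

## 5 Examples

Each example drops one convention and violates the original inequality, with its original constants. None of them is used in the proof. Take $d=n=L=1$ and $f(x)=x^2/2$. Unless stated otherwise, $\beta=0$, $v=1$, $x_0=0$, $T=1$, and there is no noise or compression.

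**(a) Different matrices.** Let $v_{T_w}=144$, $\gamma=36$ and $x_0=1$. Divide the update by $12$, but use $144$ in the inequality. Then $x_t=(-2)^t$ and the leading coefficient is $5/8$. The left side is unbounded in $T$, while the right side is $1/36$.

**(b) Euclidean variance.** Let $F(x;\zeta)=x^2/2+\zeta x$ with a uniform sign $\zeta$, so the Euclidean variance is $1$. Take $v<5/48$ and $\gamma=v/4$. Then $x_1=\pm1/4$, and the left side $5/(128v)$ exceeds the right side $3/8$.

**(c) First moments.** Let $\gamma=1/4$ and $C_\omega[z]=z-\xi$, where each call draws $\xi=1/(2p)$ with probability $p$ and $\xi=0$ otherwise. Each error has mean magnitude $1/2$, so the first-moment assumption holds with $\epsilon=1$. The right side is $3/8$, but $\mathbb Ex_1^2\ge1/(64p)$ is unbounded as $p\to0$.

**(d) Initial momentum.** Let $\beta=1/2$, $\gamma=1/8$ and $m_{-1}=1$. Then $x_1=-1/16$ and the leading coefficient is $3/4$. The left side is positive and the right side is zero.

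**Conclusions.** Momentum, worker compression and server compression all postpone part of a gradient step. Their combined backlog obeys one contracting recursion, and a bound on it reduces the convergence theorem for APMSqueeze to the descent estimate for SGD.

# Supplementary

## 6 Proof of the Updating Form

Apply (2) at each worker, average, and apply it again at the server. This gives

$$m_t=\beta m_{t-1}+(1-\beta)g_t+\delta_{t-1}-\delta_t,\qquad m_{-1}=\delta_{-1}=0.\tag{4}$$

Let $\mathbb E_t$ denote expectation given everything before round $t$. The $g_t^{(i)}$ are conditionally independent. Each has variance at most $\sigma^2$ in the $V$-norm, by Assumption 1 and because the mean minimizes mean squared distance. Hence

$$\mathbb E_tg_t=\nabla f(x_t),\qquad \mathbb E_t\|g_t\|_V^2\le\|\nabla f(x_t)\|_V^2+\frac{\sigma^2}{n}.\tag{5}$$

Since $\nabla f$ grows at most linearly, induction using (4) and (5) shows that $x_t$, $g_t$ and $m_t$ are square integrable. Since $f$ grows at most quadratically, all expectations below are finite.

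## 7 Proof of Theorem 1

Put $a=\gamma L/v_{\min}$ and $S=\sum_{t=0}^T\mathbb E\|\nabla f(x_t)\|_V^2$. On random sequences $z=(z_0,\dots,z_T)$, use the $L^2$ norm

$$N(z)=\Big(\sum_{t=0}^T\mathbb E\|z_t\|_V^2\Big)^{1/2}.$$

The iterates $x_0,\dots,x_T$ use only $g_0,\dots,g_{T-1}$, so we may define $g_T=\nabla f(x_T)$. Then (5) gives

$$N(g)^2\le S+\frac{\sigma^2T}{n}.\tag{6}$$

**Backlog.** Let $e_t=\sum_{s<t}(g_s-m_s)$ for $0\le t\le T$. For $t<T$, summing (4) gives

$$\sum_{s\le t}m_s=\beta\sum_{s<t}m_s+(1-\beta)\sum_{s\le t}g_s-\delta_t .$$

Subtracting both sides from $\sum_{s\le t}g_s$ yields

$$e_{t+1}=\beta(e_t+g_t)+\delta_t .\tag{7}$$

We have $e_0=0$, and $\mathbb E\|\delta_t\|_V^2\le\epsilon^2/v_{\min}$ by (1). The triangle inequality, applied to (7) over $t=0,\dots,T-1$, therefore gives

$$N(e)\le\beta N(e)+\beta N(g)+\epsilon\sqrt{T/v_{\min}} .$$

Rearranging and squaring,

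$$N(e)^2\le\frac{2}{(1-\beta)^2}\Big(\beta^2N(g)^2+\frac{\epsilon^2T}{v_{\min}}\Big).\tag{8}$$

**Descent.** Let $y_0=x_0$ and $y_{t+1}=y_t-\gamma Vg_t$ for $0\le t\le T$. Then $x_t-y_t=\gamma Ve_t$, so (1) and the Lipschitz condition give

$$\|\nabla f(y_t)-\nabla f(x_t)\|_V\le a\|e_t\|_V .$$

Smoothness also gives $f(y+h)\le f(y)+\nabla f(y)^\top h+\frac L2\|h\|^2$. Apply this with $y=y_t$ and $h=-\gamma Vg_t$. Since $y_t$ is determined before round $t$, (1) and (5) yield

$$\begin{aligned}
\frac2\gamma\,\mathbb E[f(y_{t+1})-f(y_t)]
&\le-2\,\mathbb E\langle\nabla f(y_t),\nabla f(x_t)\rangle_V+a\,\mathbb E\|g_t\|_V^2\\
&\le-\mathbb E\|\nabla f(x_t)\|_V^2+a^2\,\mathbb E\|e_t\|_V^2+a\,\mathbb E\|g_t\|_V^2 ,
\end{aligned}$$

where the second line uses $-2\langle p,q\rangle_V\le\|p-q\|_V^2-\|q\|_V^2$.

Sum over $t=0,\dots,T$, use $f(y_{T+1})\ge f^*$, and then insert (8) and (6):

$$\begin{aligned}
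S&\le\frac{2(f(x_0)-f^*)}{\gamma}+a^2N(e)^2+aN(g)^2\\
&\le\frac{2(f(x_0)-f^*)}{\gamma}+\frac{2a^2\epsilon^2T}{(1-\beta)^2v_{\min}}+\Big(a+\frac{2\beta^2a^2}{(1-\beta)^2}\Big)\Big(S+\frac{\sigma^2T}{n}\Big).
\end{aligned}$$

Moving the multiple of $S$ to the left gives (3). $\qquad\blacksquare$

**Remark (inherited momentum).** If $m_{-1}\ne0$, start the backlog at $e_0=\beta m_{-1}/(1-\beta)$, keep $e_{t+1}=e_t+g_t-m_t$, and set $y_0=x_0-\gamma Ve_0$. Both (7) and $x_t-y_t=\gamma Ve_t$ still hold. The last term in the triangle inequality becomes $N(e_0,\delta_0,\dots,\delta_{T-1})$. Hence (3) holds with $f(y_0)$ in place of $f(x_0)$ and $\epsilon^2T+\|e_0\|^2$ in place of $\epsilon^2T$.

## 8 Proof of Corollary 1

Write $\ell=L/v_{\min}$ and $\eta=\gamma/(1-\beta)$. Since $\gamma\ell\le\eta\ell\le1/4$, the leading coefficient in (3) is at least $5/8$. Dividing (3) by $T$ gives

$$\frac{5S}{8T}\le\frac{2(f(x_0)-f^*)}{1-\beta}\Big(\frac{4\ell}{T}+\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}\Big)+\frac{2\ell^2}{v_{\min}}\,\eta^2\epsilon^2+\ell\,\frac{\eta\sigma^2}{n}+2\ell^2\,\frac{\eta^2\sigma^2}{n}.$$

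The choice of $\gamma$ ensures $\eta\epsilon^{2/3}\le T^{-1/3}$ and $\eta\sigma\le\sqrt{n/T}$. Therefore

$$\eta^2\epsilon^2\le\frac{\epsilon^{2/3}}{T^{2/3}},\qquad\frac{\eta\sigma^2}{n}\le\frac{\sigma}{\sqrt{nT}},\qquad\frac{\eta^2\sigma^2}{n}\le\frac1T,$$

and the stated rate follows. $\qquad\blacksquare$
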